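# Exact Boltzmann Exploration of Large Action Sets with 1 + ε Nearest Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Mises–Fisher exploration (vMF-exp) selects one of $n$ actions by perturbing a state vector and making one nearest neighbor query. It is known to agree with Boltzmann exploration (B-exp) asymptotically, on average over uniformly distributed embeddings. We show that B-exp can be sampled **exactly**, for every embedding set, state and temperature, with $1+\varepsilon$ queries in expectation. The index stores one vector per action, extended by $O(\varepsilon^{-4}\log^6 n)$ coordinates that do not depend on the data. The output stays exact when the search engine makes small adversarial errors. By comparison, the standard exact sampler retrieves $\Theta(\sqrt n)$ neighbors. Our first query alone matches every Boltzmann probability above $n^{-2}$ within relative error $\varepsilon$. We prove that any data-independent additive perturbation with this property needs $\Omega(\log^5 n/\log\log n)$ coordinates.

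## 1. Introduction

A reinforcement learning agent with embedded actions can *exploit* with one nearest neighbor query. To *explore* with B-exp, it must sample from a softmax over all actions, which appears much more expensive.

Bendada et al. (2025) asked for a policy that behaves like B-exp at the cost of one query. Their method, vMF-exp, returns the nearest neighbor of a randomly perturbed state. They proved that the ratio between the two methods' probabilities of selecting an action tends to 1, after averaging over independent uniform embeddings. They left open the cases of general embeddings and inexact search.

On general embeddings, vMF-exp can be far from B-exp. Consider a music catalog with one song at a pole of the sphere, all other songs tightly clustered at the opposite pole, and a state on the equator. Then vMF-exp plays the isolated song about half of the time, while B-exp plays it with probability about $1/n$.

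We show that a different perturbation removes both the distributional assumption and the approximation error. Our contributions are the following:

- We introduce quadratic exploration (Q-exp), which samples exactly from B-exp with $1+\varepsilon$ expected queries, each returning one neighbor. Small search errors affect its cost but not its output distribution.
- We show that its first query approximates B-exp in relative error, action by action, on every fixed embedding set.
- We prove that the number of coordinates used for this relative guarantee is optimal up to a factor $O(\log n\log\log n)$, for fixed $\varepsilon$.

Section 2 states the problem and reviews earlier work. Section 3 describes Q-exp, Section 4 presents the results, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem Formulation

**Notation.** Actions $1,\dots,n$, with $n\ge2$, have embeddings $X_i$ on the unit sphere $\mathcal S^{d-1}$. For a state $V\in\mathcal S^{d-1}$ and $\kappa\ge0$, put
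$$s_i=\kappa\langle V,X_i\rangle,\qquad Z=\sum_j e^{s_j},\qquad p_i=e^{s_i}/Z .$$
B-exp selects $i$ with probability $p_i$.

An *engine with tolerance $\alpha$* is built on unit vectors $\hat X_1,\dots,\hat X_n$. It is any fixed measurable rule that maps each query $Q\ne0$ to an index $i$ with
$$\langle Q,\hat X_i\rangle\ge\max_j\langle Q,\hat X_j\rangle-\alpha\|Q\|.$$
The analysis of vMF-exp assumes $\alpha=0$. We use exact real arithmetic and exact uniform and Gaussian variates. Implicit constants are absolute.

**Objective.** Bendada et al. (2025) ask for three properties. Sampling should cost one query (**P1**), every action should have positive probability (**P2**), and probabilities should increase strictly with similarity (**P3**). For $\kappa>0$, B-exp satisfies P2 and P3. We aim to sample B-exp itself with a number of queries arbitrarily close to one.

### 2.2 Limitations of Existing Sampling Strategies

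**Gumbel perturbations.** The maximizer of $s_i+G_i$, with independent standard Gumbel variables $G_i$, has law $p$. This noise has dimension $n$. Papandreou and Yuille (2011) and Hazan et al. (2013) use low-dimensional perturbations on product spaces, at the price of bias or of repeated optimization.

**Stored noise.** Mussmann and Ermon (2016) append fixed Gumbel variables to the embeddings, and we borrow their idea of extending the index. Zharkov et al. (2026) append one random coordinate to estimate attention outputs. Noise drawn at preprocessing time does not give independent samples when a state recurs.

**Lazy Gumbel sampling.** Mussmann et al. (2017) obtain exact independent samples by retrieving the top $\Theta(\sqrt n)$ actions and inspecting about as many others. Their method also tolerates additive search errors. It is the closest exact result that we know, and it remains in use (Haris et al., 2026).

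**Truncation and clustering.** A softmax restricted to the nearest neighbors violates P2. Two-level softmax sampling, including the corrected versions of Bendada and Salha-Galvan (2026), examines on the order of $\sqrt n$ candidates and is biased on general embeddings.

## 3. From vMF to Quadratic Exploration

### 3.1 Quadratic Perturbations

Fix $\varepsilon\in(0,1]$ and set
$$R=\lceil1/\varepsilon\rceil,\quad L=7+3\log(nR),\quad \delta=\frac{\varepsilon}{8(L+1)},\quad m=\min\{n,\lceil6\delta^{-2}\log n\rceil\}.$$

**The index.** Fix unit vectors $u_1,\dots,u_n\in\mathbb R^m$ with $|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$. If $m=n$, take an orthonormal basis. Otherwise, normalized random sign vectors have this property with probability at least $1-1/n$, by Hoeffding's inequality. We use nothing else about these vectors. The engine is built on the unit vectors
$$\hat X_i=(X_i,\;u_iu_i^\top)/\sqrt2,$$
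where symmetric matrices carry the Frobenius inner product. This adds $m(m+1)/2=O(\varepsilon^{-4}\log^6n)$ coordinates.

**The noise.** Let $\nu$ be the standard complex Gaussian law on $\mathbb C^R$, normalized so that $\mathbb E|\xi_r|^2=1$. Define
$$q(\xi)=\sum_{r=1}^R|\xi_r|^2/r .$$
Under $\nu$, the variable $q$ is distributed as the maximum of $R$ standard exponentials (Lemma A.1), so it is nearly a shifted Gumbel variable. Write $\nu_x$ for $\nu$ conditioned on $q=x$. For $x\le0$, let $\nu_x$ be the point mass at $0$.

Let $\gamma$ be the standard complex Gaussian law on $m\times R$ matrices. For such a matrix $W$, with columns $W_r$, define
$$\Phi(W)=\operatorname{Re}\sum_{r=1}^R\frac{W_rW_r^*}{r},\qquad \xi_i(W)=W^\top u_i,\qquad G_i(W)=u_i^\top\Phi(W)u_i=q(\xi_i(W)).$$
The query $(\kappa V,\Phi(W))$ ranks actions by $s_i+G_i(W)$. Put $M(W)=\max_j(s_j+G_j(W))$.

The noise of action $i$ can be overwritten by the operation
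$$W[i\leftarrow\xi]=W+u_i(\xi-\xi_i(W))^\top .$$
This sets $G_i$ to $q(\xi)$ and barely changes the other $G_j$ (Lemma A.2).

**Searches.** Let $H=9mL=O(\varepsilon^{-2}\log^4n)$. We assume that, for a known $\eta\in[0,1]$,
$$\alpha\le\frac{\eta}{\sqrt2\,(\kappa+H)}.\tag{1}$$
If $0<\operatorname{tr}\Phi(W)\le H$, let $I(W)$ and $J(W)$ be the engine's answers to the queries $(\kappa V,\Phi(W))$ and $(0,\Phi(W))$. Otherwise, compute the two maximizers by exhaustive scan, with fixed tie-breaking. Since $\|\Phi\|_F\le\operatorname{tr}\Phi$, we always have
$$s_{I(W)}+G_{I(W)}(W)\ge M(W)-\eta,\qquad G_{J(W)}(W)\ge\max_jG_j(W)-\eta.\tag{2}$$

### 3.2 A Threshold Shared by All Actions

We view the noise as a background matrix $W'$ in which action $i$ is overwritten at a level $x$. On triples $\omega=(x,\xi,W')$ with $x\ge-3$ and $q(\xi)=\max(x,0)$, define the finite measure
$$\mu(d\omega)=Re^{-x}\,dx\;\nu_x(d\xi)\;\gamma(dW').$$
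Call $W'$ *tame* if $G_{J(W')}(W')\le L$. Set
$$\tau(W')=\begin{cases}s_{I(W')}+G_{I(W')}(W')-\varepsilon-\eta&\text{if $W'$ is tame},\\ \max_js_j-\eta&\text{otherwise},\end{cases}$$
and write
$$a_i=\tau(W')-s_i,\qquad \Delta=2\varepsilon+3\eta\le5.$$
Call $W'$ *$i$-regular* if it is tame and $a_i+\Delta+1\le L$. Define
$$\begin{aligned}
U_i&=\{x\ge a_i\},\\
A_i&=\{G_i(W')<x\le L,\ \ I(W'[i\leftarrow\xi])=i\},\\
B_i&=\{W'\text{ is $i$-regular},\ \ a_i\le x\le a_i+\Delta\}\setminus A_i,\\
C_i&=U_i\setminus(A_i\cup B_i).
\end{aligned}$$

The threshold $\tau$ does not depend on $i$, so $\mu(U_i)$ is exactly proportional to $e^{s_i}$, whatever errors the engine makes within (2). One query produces action $i$ with mass $\mu(A_i)$. The sampler must supply the missing mass, which consists of a thin layer $B_i$ and a rare remainder $C_i$.

The remainder is covered by the sets
$$E_0=\{x>L-6\},\qquad E_j=\{G_j(W')>L\}\quad(1\le j\le n).$$
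Their masses are explicit: $\mu(E_0)=Re^{6-L}$ and $\mu(E_j)=Re^3\big(1-(1-e^{-L})^R\big)$. Hence
$$\sigma:=\sum_{j=0}^n\mu(E_j)\le nR^2e^{7-L}\le\varepsilon/n^2.\tag{3}$$

### 3.3 The Sampler

**Proposal.** Draw $W\sim\gamma$, and set $i=I(W)$ and $x=G_i(W)$. Fail if $x>L$. Otherwise, fail with probability $e^{-x}$.

Q-exp repeats independent rounds until one returns an action. A failure ends the current round. Each round chooses branch A, B or C with probabilities proportional to
$$w_A=1,\qquad w_B=\frac{e^\Delta-1}{1-e^{-1}},\qquad w_C=n\sigma .$$

**Branch A.** Run the proposal and return $i$.

**Branch B.**

1. Run the proposal.
2. Draw $\xi'\sim\nu(\cdot\mid q<x)$ and set $W'=W[i\leftarrow\xi']$.
3. Fail unless $W'$ is $i$-regular and $a_i+\Delta<x\le a_i+\Delta+1$.
4. Draw $\tilde x\in[a_i,a_i+\Delta]$ with density proportional to $e^{-\tilde x}$, and then $\tilde\xi\sim\nu_{\tilde x}$.
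5. Return $i$ if $(\tilde x,\tilde\xi,W')\notin A_i$. Otherwise, fail.

**Branch C.**

1. Draw $i$ uniformly.
2. Independently, draw $j\in\{0,\dots,n\}$ with probability $\mu(E_j)/\sigma$, and then $\omega\sim\mu(\cdot\mid E_j)$.
3. Return $i$ if $\omega\in C_i$ and $j$ is the least index with $\omega\in E_j$. Otherwise, fail.

Branch C uses the union sampling device of Karp and Luby (1983). It scans the catalog, but it is chosen with probability at most $\varepsilon/n$.

## 4. Theoretical Comparison: Q-exp vs B-exp

### 4.1 Setting and Assumptions

The embeddings, the state and $\kappa$ are arbitrary. The only assumption is (1), which an exact engine satisfies with $\eta=0$ for all $\kappa$. Probabilities refer only to the fresh randomness of the sampler.

### 4.2 Results

Our main result is the following.

**Theorem 4.1.** *In the setting of Section 4.1, Q-exp stops almost surely and*
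$$P_{\text{Q-exp}}(i\mid V)=\frac{e^{\kappa\langle V,X_i\rangle}}{\sum_je^{\kappa\langle V,X_j\rangle}}\qquad\text{for every }i.$$
*The expected number of engine calls is at most $1+O(\varepsilon+\eta)$. The expected cost of all other operations is $O(d)+\operatorname{poly}(\varepsilon^{-1}\log n)$.*

Taking $\varepsilon=\eta=1/\log n$ gives exact B-exp with $1+o(1)$ queries in dimension $d+\operatorname{polylog}n$. Thus P2 and P3 hold exactly, and P1 holds on the extended index up to a factor $1+o(1)$ and the overhead stated above. The theorem holds for all states with the same index, so states may depend on earlier outputs.

If a second query is never allowed, one can simply return $I(W)$.

**Theorem 4.2.** *In the setting of Section 4.1, for $W\sim\gamma$ and every $i$,*
$$|\mathbb P(I(W)=i)-p_i|\le O(\varepsilon+\eta)\,p_i+\varepsilon/n^2 .$$

This is the ratio comparison sought by Bendada et al. (2025), without averaging over embeddings. It requires nearly as many coordinates as we use.

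**Theorem 4.3.** *Let $Y_1,\dots,Y_n\in\mathbb R^k$, and let $\Phi$ be any random vector in $\mathbb R^k$. For $s\in\mathbb R^n$, let $I_s$ maximize $s_j+\langle Y_j,\Phi\rangle$, with arbitrary tie-breaking. Suppose that*
$$|\mathbb P(I_s=i)-p_i|\le p_i/2+n^{-2}\qquad\text{for all $s$ and $i$.}$$
*Then $k=\Omega(\log^5n/\log\log n)$ as $n\to\infty$.*

Every $s\in\mathbb R^n$ arises from some embeddings, state and temperature. The hypothesis is therefore what a data-independent perturbation must satisfy to work on all embedding sets.

### 4.3 Discussion

**Why a correction is needed.** Suppose that $I_s$ had law exactly $p$ for all $s$. By a standard argument, the formula for $p_n$ would force the vector $(\langle Y_j-Y_n,\Phi\rangle)_{j<n}$ to have distribution function $(1+\sum_je^{-t_j})^{-1}$. This law has a density on $\mathbb R^{n-1}$, so $k\ge n-1$. Allowing a correction that costs $\varepsilon$ queries on average reduces the dimension from linear to polylogarithmic.

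**Limitations and future work.** Our results are reductions to nearest neighbor search and do not provide a new search structure. The extended index may be harder to search than the original one, and (1) requires a small tolerance. The results are also asymptotic: with our constants, the extension is too large for present-day catalogs.

Theorem 4.3 concerns a single data-independent perturbation. It does not rule out exact samplers that use fewer coordinates by adapting to the data or by making occasional further queries. The gap between the exponents 5 and 6 also remains open.

## 5. Conclusion

After a polylogarithmic extension of the embeddings, exact Boltzmann exploration needs essentially as many nearest neighbor queries as greedy action selection. This requires no assumption on the distribution of the embeddings, and it does not require exact search.

# Appendix

Appendices A, B and C prove Theorems 4.1, 4.2 and 4.3, respectively.

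## A. Exactness and Cost of Q-exp (Proof of Theorem 4.1)

### A.1 Intermediary Lemmas

**Lemma A.1.** *For $x>0$, we have $\nu(q\le x)=(1-e^{-x})^R$. The laws $\nu_x$, $\nu(\cdot\mid q<x)$ and $\nu(\cdot\mid q>x)$ can be sampled in $\operatorname{poly}(R)$ operations.*

*Proof.* Let $e_1>\dots>e_R$ be the order statistics of $R$ independent standard exponentials, and put $e_{R+1}=0$. By Rényi's (1953) representation, the variables $r(e_r-e_{r+1})$ are independent standard exponentials. Use them as the values $|\xi_r|^2$ and add independent uniform phases. Then $\xi\sim\nu$ and $q(\xi)=e_1$, which gives the distribution function.

To condition on $q<x$, condition all $R$ exponentials to be below $x$. To condition on $q=x$, set one equal to $x$ and condition the others to be below $x$. To condition on $q>x$, first draw the value of $q$ by inversion. ∎

For $W\sim\gamma$, the vector $\xi_i(W)$ has law $\nu$ and is independent of $W-u_i\xi_i(W)^\top$. So $\gamma(\cdot\mid G_j>L)$ can be sampled by overwriting action $j$ with a draw from $\nu(\cdot\mid q>L)$. All draws in Section 3.3 are therefore explicit.

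**Lemma A.2.** *If $\max_jG_j(W')\le L+1$ and $q(\xi)\le L+1$, then*
$$|G_j(W'[i\leftarrow\xi])-G_j(W')|\le\varepsilon\qquad\text{for all }j\ne i.$$
*Every tame $W'$ satisfies the first hypothesis.*

*Proof.* The function $\sqrt q$ is a norm. Overwriting changes $\xi_j$ by $\langle u_i,u_j\rangle(\xi-\xi_i(W'))$, whose norm is at most $b=2\delta\sqrt{L+1}$. Hence $G_j$ changes by at most
$$b\,(2\sqrt{L+1}+b)\le8\delta(L+1)=\varepsilon.$$
The last statement follows from (2) and $\eta\le1$. ∎

**Lemma A.3.** *For every $i$:*

1. *$A_i\subseteq U_i$, so $U_i$ is the disjoint union of $A_i$, $B_i$ and $C_i$.*
2. *If $W'$ is tame and $a_i+\Delta<x\le L$, then $(x,\xi,W')\in A_i$.*
3. *$C_i\subseteq E_0\cup\dots\cup E_n$.*

*Proof.* Write $W=W'[i\leftarrow\xi]$.

*Part 1.* On $A_i$ we have $x>0$, so $G_i(W)=x$. By (2), $s_i+x\ge M(W)-\eta$. Suppose that $W'$ is not tame. All $G_j$ are nonnegative, so $M(W)-\eta\ge\max_js_j-\eta=\tau(W')$.

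Suppose instead that $W'$ is tame. Lemma A.2 gives
$$s_i+x\ge s_j+G_j(W')-\varepsilon-\eta\qquad(j\ne i).$$
This also holds for $j=i$, because $x>G_i(W')$. Taking $j=I(W')$ gives $s_i+x\ge\tau(W')$. In both cases, $x\ge a_i$.

*Part 2.* By (2), $\tau(W')\ge M(W')-\varepsilon-2\eta$. Therefore
$$s_i+x>\tau(W')+\Delta\ge M(W')+\varepsilon+\eta.$$
In particular, $x>G_i(W')\ge0$. For $j\ne i$, Lemma A.2 gives
$$s_j+G_j(W)\le M(W')+\varepsilon<s_i+x-\eta\le M(W)-\eta .$$
So (2) forces $I(W)=i$.

*Part 3.* Take a point of $U_i$ that lies in no $E_j$. Then $W'$ is tame and $a_i\le x\le L-6$, so $W'$ is $i$-regular. If $x\le a_i+\Delta$, the point lies in $A_i\cup B_i$ by definition. Otherwise it lies in $A_i$ by Part 2. ∎

**Lemma A.4.** *We have $\tau\le M$ and $a_i\ge-3$. Put $\lambda=RZ\,\mathbb E_\gamma e^{-\tau}$. Then*
$$\mu(U_i)=\lambda p_i\qquad\text{and}\qquad\lambda\ge\frac1{1+\varepsilon}.$$

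*Proof.* In both cases of the definition of $\tau$, (2) and $G_j\ge0$ give $\max_js_j-3\le\tau\le M$. Thus $a_i\ge-3$, and
$$\mu(U_i)=\mathbb E_\gamma\int_{a_i}^\infty Re^{-x}\,dx=Re^{s_i}\,\mathbb E_\gamma e^{-\tau}=\lambda p_i.$$

For the lower bound, we use the Gaussian correlation inequality (Royen, 2014). It states that a centered Gaussian measure of an intersection of closed, convex, origin-symmetric sets is at least the product of their measures. For $0<t<1/Z$, the sets $\{W:G_j(W)\le-s_j-\log t\}$ are of this type. By Lemma A.1,
$$\gamma(e^{-M}\ge t)\ge\prod_j(1-te^{s_j})^R\ge(1-tZ)^R .$$
Integrating over $t$ gives $\mathbb E_\gamma e^{-M}\ge1/((R+1)Z)$. Since $\tau\le M$, we get $\lambda\ge R/(R+1)\ge1/(1+\varepsilon)$. ∎

The next identity is modeled on the top-down construction of Gumbel processes (Maddison et al., 2014).

**Lemma A.5.** *Run steps 1 and 2 of Branch B. Restricted to the event that the proposal succeeds with action $i$, the law of $(x,\xi_i(W),W')$ is the restriction of $\mu$ to $A_i$. In particular, this event has probability $\mu(A_i)$.*

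*Proof.* Fix $i$ and write $W=W^\perp+u_i\xi^\top$, where $\xi=\xi_i(W)$ is independent of $W^\perp$. By Lemma A.1, the pair $(q(\xi),\xi)$ has law
$$Re^{-x}(1-e^{-x})^{R-1}\,dx\;\nu_x(d\xi),\qquad x>0.$$
Success with action $i$ multiplies this by $(1-e^{-x})\mathbf 1\{x\le L,\ I(W)=i\}$. The conditional law of $\xi'$ is
$$(1-e^{-x})^{-R}\,\mathbf 1\{q(\xi')<x\}\,\nu(d\xi').$$
The powers of $1-e^{-x}$ cancel, leaving the joint measure
$$\mathbf 1\{q(\xi')<x\le L,\ I(W)=i\}\;Re^{-x}\,dx\;\nu_x(d\xi)\;\nu(d\xi')\;\mathbb P(dW^\perp).$$
Under the product of the last two factors, $W'=W^\perp+u_i\xi'^\top$ has law $\gamma$. Also $G_i(W')=q(\xi')$ and $W=W'[i\leftarrow\xi]$, so the indicator is that of $A_i$. ∎

### A.2 Output Distribution

We compute the probability that each branch returns $i$.

**Branch A.** By Lemma A.5, the probability is $\mu(A_i)$.

**Branch B.** By Lemma A.3(2), every triple satisfying the conditions of step 3 lies in $A_i$. Apply Lemma A.5 and integrate over $x\in(a_i+\Delta,a_i+\Delta+1]$. On the event that step 3 is passed with action $i$, the matrix $W'$ has law
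$$Re^{-a_i-\Delta}(1-e^{-1})\,\mathbf 1\{W'\text{ is $i$-regular}\}\,\gamma(dW').$$
In step 4, $\tilde x$ has density $e^{-\tilde x}/\big(e^{-a_i}(1-e^{-\Delta})\big)$. Multiplying, we find that $(\tilde x,\tilde\xi,W')$ has law $\mu/w_B$ restricted to
$$\{W'\text{ is $i$-regular},\ \ a_i\le\tilde x\le a_i+\Delta\}.$$
Step 5 removes $A_i$ from this set. The probability is therefore $\mu(B_i)/w_B$.

**Branch C.** By Lemma A.3(3), each point of $C_i$ lies in some $E_j$. It is counted only for the least such $j$. The probability is therefore $\mu(C_i)/(n\sigma)=\mu(C_i)/w_C$.

Let $w=1+w_B+w_C$. By Lemmas A.3(1) and A.4, one round returns $i$ with probability
$$\frac{\mu(A_i)+\mu(B_i)+\mu(C_i)}{w}=\frac{\lambda}{w}\,p_i.\tag{4}$$
Rounds are independent and succeed with probability $\lambda/w>0$. Hence Q-exp stops almost surely, and its output has law $p$.

### A.3 Expected Cost

Branch A makes one search. Branch B makes at most four, namely $I(W)$, $J(W')$, $I(W')$ and $I(W'[i\leftarrow\tilde\xi])$. Branch C makes at most three. The expected number of rounds is $w/\lambda=O(1)$. By Wald's identity, the expected number of searches is at most
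$$\frac{1+4w_B+3w_C}{\lambda}\le(1+\varepsilon)(1+4w_B+3w_C)=1+O(\varepsilon+\eta).$$

Apart from engine calls and scans, a round costs $O(d)+\operatorname{poly}(m,R)$. A scan costs $O(n(d+mR))$. It remains to show that a round involves a scan with probability $O(1/n)$.

By (3), Branch C has probability at most $1/n$. For the other branches, note that $\operatorname{tr}\Phi(W)$ is the sum of $q$ over the rows of $W$, so its square root is a norm. With probability at least $1-mRe^{-L}\ge1-1/n$, every row has $q\le L$, and this norm is at most $\sqrt{mL}$.

Every other matrix searched in Branch B has the form $W[i\leftarrow\zeta]$, with $q(\zeta)\le L$ and $G_i(W)\le L$. On the same event, its norm is at most $\sqrt{mL}+2\sqrt L\le\sqrt H$. All these matrices are almost surely nonzero, so no scan is needed. This proves Theorem 4.1. ∎

## B. Relative Accuracy of a Single Query (Proof of Theorem 4.2)

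Write $P_i=\mathbb P(I(W)=i)$.

### B.1 Lower Estimate

By Lemma A.3(2), a triple with $x>a_i+\Delta$ lies in $A_i$ or in some $E_j$. Lemmas A.4 and A.5, together with (3), give
$$P_i\ge\mu(A_i)\ge e^{-\Delta}\lambda p_i-\sigma\ge\frac{e^{-\Delta}}{1+\varepsilon}\,p_i-\frac{\varepsilon}{n^2}.$$

### B.2 Upper Estimate

Take $W'\sim\gamma$ and $\xi\sim\nu$ independent, so that $W=W'[i\leftarrow\xi]$ has law $\gamma$. Put $x=q(\xi)$ and
$$b=\exp\Big(s_i-\max_{j\ne i}\big(s_j+G_j(W')\big)\Big).$$
Then $b$ is independent of $x$. Outside an event of probability at most $\beta=(n+1)Re^{-L}$, the variables $x$ and $G_j(W')$ are all at most $L$. In that case, Lemma A.2 and (2) give
$$I(W)=i\ \Longrightarrow\ e^{-x}\le e^{\varepsilon+\eta}b,\qquad\text{and}\qquad\min(e^{-x},b)\le e^{\varepsilon}e^{s_i-M(W)}.\tag{5}$$

The distribution function of $e^{-x}$ is $\varphi(t)=1-(1-t)_+^R$. It is concave on $[0,\infty)$ and vanishes at $0$, so $\varphi(ct)\le c\varphi(t)$ for $c\ge1$. Moreover,
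$$\varphi(t)\le1-(1-t)_+^{R+1}=(R+1)\,\mathbb E\min(e^{-x},t).$$
Using (5), independence and $e^{-x}\le1$, we obtain
$$\begin{aligned}
P_i&\le e^{\varepsilon+\eta}(R+1)\,\mathbb E\min(e^{-x},b)+\beta\\
&\le e^{2\varepsilon+\eta}(R+1)\,e^{s_i}\,\mathbb E_\gamma e^{-M}+\big(e^2(R+1)+1\big)\beta .
\end{aligned}$$
The last term is at most $24nR^2e^{-L}\le\varepsilon/n^2$. Since $\tau\le M$, we have $Re^{s_i}\mathbb E_\gamma e^{-M}\le\lambda p_i$. Summing (4) over $i$ shows that $\lambda\le w=1+O(\varepsilon+\eta)$. Finally, $(R+1)/R\le1+\varepsilon$. Hence
$$P_i\le\big(1+O(\varepsilon+\eta)\big)p_i+\varepsilon/n^2 .\qquad∎$$

## C. Dimension Required for Relative Accuracy (Proof of Theorem 4.3)

We first construct rare events with small pairwise overlaps, on each of which one noise variable is large. We then apply the entrywise power method of Welch (1974) and Alon (2009). Throughout, $n$ is sufficiently large and $N=n-1$.

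### C.1 Tail Estimates

Write $G_j=\langle Y_j,\Phi\rangle$. Fix a subset of actions containing $i$, with given scores, and let the other scores tend to $-\infty$. With $p_i$ now computed within the subset, the hypothesis gives
$$\begin{aligned}
\mathbb P(i\text{ is the unique maximizer in the subset})&\le\tfrac32p_i+n^{-2},\\
\mathbb P(i\text{ is a maximizer in the subset})&\ge\tfrac12p_i-n^{-2}.
\end{aligned}\tag{6}$$
For $j\le N$, let $D_j=G_j-G_n$. Applying (6) to the subset $\{j,n\}$ gives
$$\mathbb P(\pm D_j>u)\le\tfrac32e^{-u}+n^{-2}\qquad(u\ge0).\tag{7}$$
Thus the event $\mathcal N=\{\max_j|D_j|>2\log n\}$ has probability at most $5/n$. The functions $h_j=D_j\mathbf 1_{\mathcal N^c}$ span a subspace of $L^2(\mathbb P)$ of dimension at most $k$, and
$$\|h_j\|^2\le\int_0^{2\log n}2u\,(3e^{-u}+2n^{-2})\,du\le7 .$$

### C.2 Events with Small Overlaps

Set $t=\frac14\log n$ and $\theta=e^{-t}$. Let $T_j=\{D_j>t\}$, so that $\mathbb P(T_j)\le2\theta$ by (7).

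**Lemma C.1.** *There are events $F_i\subseteq T_i\setminus\mathcal N$, for $i\le N$, such that $\mathbb P(F_i)\ge\theta/11$ and $\mathbb P(F_i\cap F_j)\le2e^4\theta^2$ for $i\ne j$.*

*Proof.* Fix $i$ and start with $F=T_i$. While some $j\ne i$ satisfies $\mathbb P(F\cap T_j)>2e^4\theta^2$, record $j$ and replace $F$ by $F\setminus T_j$. Since $\mathbb P(T_i)\le2\theta$, at most $e^{-4}/\theta$ indices are recorded. At the end, set $F_i=F\setminus\mathcal N$. The overlap bound follows from the stopping rule and $F_j\subseteq T_j$.

To bound $\mathbb P(F_i)$, give score $0$ to action $i$, score $t+1$ to action $n$, and score $4$ to each recorded action. Within this subset,
$$p_i\ge(1+e/\theta+1/\theta)^{-1}\ge\theta/4.$$
By (6), with probability at least $\theta/8-n^{-2}$ we have $D_i\ge t+1$ and $D_j\le D_i-4$ for every recorded $j$. If also $D_i\le t+4$, the outcome lies in $F$. By (7),
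$$\mathbb P(F_i)\ge\Big(\frac18-\frac32e^{-4}\Big)\theta-\frac2{n^2}-\frac5n\ge\frac\theta{11}.\qquad∎$$

### C.3 Bounding the Rank

Let $f_i=\mathbf 1_{F_i}/\mathbb P(F_i)$ and $b=242e^4$. Lemma C.1 gives
$$0\le\langle f_i,f_j\rangle\le b\quad(i\ne j),\qquad\|f_i\|^2\le11n^{1/4}.\tag{8}$$
Let $\Pi$ be the orthogonal projection onto the span of the $h_j$. Since $\langle f_i,h_i\rangle\ge t$, we have $\|\Pi f_i\|^2\ge v:=t^2/7$. Multiply each $f_i$ by a factor in $(0,1]$ so that $\|\Pi f_i\|^2=v$. The bounds (8) still hold.

Let $\Gamma$ and $K$ be the Gram matrices of the $f_i$ and of the $\Pi f_i$. Both $K$ and $\Gamma-K$ are positive semidefinite. Also, $K$ has rank at most $k$ and constant diagonal $v$. Put
$$\ell=\Big\lfloor\frac{\log n}{4\log v}\Big\rfloor,\qquad y=\Big(\frac1{N^2}\sum_{i,j}K_{ij}^{2\ell}\Big)^{1/(2\ell)},$$
so that $\ell\ge1$ and $v^{2\ell}\le\sqrt n$.

By the Schur product theorem, the matrix $(K_{ij}^{2\ell-1})$ is positive semidefinite. Its Frobenius inner product with $\Gamma-K$ is therefore nonnegative. Using (8) and Hölder's inequality,
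$$y^{2\ell}\le\frac1{N^2}\sum_{i,j}\Gamma_{ij}K_{ij}^{2\ell-1}\le b\,y^{2\ell-1}+\frac{11n^{1/4}v^{2\ell-1}}{N}\le b\,y^{2\ell-1}+1 .$$
It follows that $y\le b+1$.

The matrix $(K_{ij}^\ell)$ is the Gram matrix of the $\ell$-th tensor powers of the $\Pi f_i$. Its rank is thus at most
$$\binom{k+\ell-1}{\ell}\le\Big(\frac{e(k+\ell)}{\ell}\Big)^{\ell}.$$
The squared trace of a symmetric matrix is at most its rank times its squared Frobenius norm. Hence
$$N^2v^{2\ell}\le\Big(\frac{e(k+\ell)}{\ell}\Big)^{\ell}N^2(b+1)^{2\ell}.$$
Since $v=\Theta(\log^2n)$ and $\ell=\Theta(\log n/\log\log n)$, we conclude that
$$k\ge\ell\Big(\frac{v^2}{e(b+1)^2}-1\Big)=\Omega\Big(\frac{\log^5n}{\log\log n}\Big).\qquad∎$$
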